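\documentclass[leqno,11pt]{article}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\def\R{\mathbb R}\def\B{\mathbb B}\def\E{\mathbb E}\def\PP{\mathbb P}
\def\F{\mathcal F}
\def\ph{\varphi}\def\ve{\varepsilon}\def\lm{\lambda}
\def\ox{\bar x}\def\oz{\bar z}\def\la{\langle}\def\ra{\rangle}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\co}{co}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\begin{document}

\begin{center}
{\bf\Large Newton Algorithms for Tilt-Stable Minimizers\\[0.5ex]
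without Nondegeneracy and Pointwise Semismoothness}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} The generalized Newton algorithms of Mordukhovich and Sarabi converge superlinearly to a tilt-stable minimizer of a prox-regular function if its subgradient mapping is semismooth$^*$. For programs with ${\cal C}^2$-cone reducible constraints, their theorem assumes constraint nondegeneracy and semismoothness$^*$ of the normal cone mapping of the underlying set. We remove both assumptions, keeping only the metric subregularity constraint qualification, by taking the same Newton step from randomly displaced points. The main tool is a chain rule showing that the subgradient mapping of every such program is semismooth$^*$ in mean. For prox-regular functions this weaker property is necessary and sufficient for superlinear convergence in mean square to a tilt-stable minimizer. With one Newton step per iteration we obtain almost sure $R$-superlinear convergence in general, almost sure $Q$-order greater than one for degenerate semidefinite and second-order cone programs with H\"olderian Hessians, and almost sure $R$-order two for degenerate nonlinear programs with Lipschitzian Hessians. A ${\cal C}^\infty$ example shows that the pointwise chain rule and the superlinear convergence of the deterministic algorithms both fail under the Mangasarian--Fromovitz constraint qualification.\\[1ex]
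{\bf Key words.} Generalized Newton method, tilt stability, semismoothness$^*$ in mean, metric subregularity, degenerate conic programming, superlinear convergence.\\[1ex]
{\bf Mathematics Subject Classification.} 90C31, 49J52, 49J53, 49M15}

\section{Introduction}

Fast convergence of Newton methods for nonsmooth problems usually rests on two hypotheses. A regularity condition makes the subproblems solvable, and a semismoothness condition makes them accurate; see \cite{kk,qs}. Mordukhovich and Sarabi \cite{ms} developed this scheme for minimizing a continuously prox-regular function $\ph\colon\R^n\to(-\infty,\infty]$ by applying generalized Newton steps to its Moreau envelope. Their main result \cite[Theorem~6.2]{ms} gives local $Q$-superlinear convergence to a {\em tilt-stable} minimizer $\ox$ if $\partial\ph$ is {\em semismooth$^*$} at $(\ox,0)$ in the sense of Gfrerer and Outrata \cite{go21}. Its constrained version \cite[Theorem~7.6]{ms} concerns the problem
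\begin{equation}\label{coop}
\mbox{minimize }\;\psi(x)\;\mbox{ subject to }\;f(x)\in\Theta,
\end{equation}
where $\psi\colon\R^n\to\R$ and $f\colon\R^n\to\R^m$ are ${\cal C}^2$-smooth and the closed convex set $\Theta$ is ${\cal C}^2$-cone reducible. That theorem requires the semismoothness$^*$ of the normal cone mapping $N_\Theta$ and the {\em nondegeneracy condition}
\begin{equation}\label{nondeg}
{\rm span}\,N_\Theta\big(f(\ox)\big)\cap\ker\nabla f(\ox)^*=\{0\}.
\end{equation}
At the end of \cite{ms} it is pointed out that the result could be improved if a chain rule for semismoothness$^*$ were available under weaker constraint qualifications.

Much of the later work has relaxed the regularity hypothesis or globalized the iterations. Tilt stability was replaced by metric regularity of $\partial\ph$ in \cite{kmp} and by SCD regularity in \cite{go22,g24}, and nonisolated solutions are allowed in \cite{wu}. These papers, like the recent \cite{klm,zom}, retain a pointwise semismoothness assumption. Calculus rules for semismoothness$^*$ were obtained by Benko \cite{b} and by Benko and Mehlitz \cite{bm} under additional calmness-type conditions on auxiliary mappings. The property is also known for piecewise smooth mappings and for mappings with closed subanalytic graphs \cite{bdl,j}. To our knowledge, no result of this kind covers \eqref{coop} with general smooth data under a standard constraint qualification alone.

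We show that there is a reason for this. Example~\ref{exa} is a ${\cal C}^\infty$ nonlinear program with a tilt-stable minimizer satisfying the Mangasarian--Fromovitz constraint qualification (MFCQ), for which $\partial\ph$ is not semismooth$^*$ and the algorithms of \cite{ms} can converge only linearly. On the other hand, we prove that the desired chain rule is true {\em in mean}. Under the {\em metric subregularity constraint qualification} (MSCQ), and with no assumption on $N_\Theta$, the semismoothness estimate holds after averaging over balls centered at the solution (Theorem~\ref{chain}).

The averaged property suffices for Newton's method if each step is taken from a random point near the current iterate. This extends \cite[Theorem~6.2]{ms} to a strictly larger class of prox-regular functions (Theorem~\ref{main}), and the new hypothesis is also necessary (Proposition~\ref{nec}). For \eqref{coop} we obtain our main result, Theorem~\ref{conic}: {\em tilt stability and MSCQ alone ensure superlinear convergence of the randomized algorithm}. For nonlinear programs with Lipschitzian Hessians the convergence is quadratic in probability, with no assumption on the ranks of the active gradients or on uniqueness of multipliers.

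Several ideas come from elsewhere. Sampling near the iterate in order to land at points of differentiability is the device of gradient sampling \cite{blo}. Our estimates are inspired by the principle that weak convergence to extreme points is strong \cite{v}, and they measure the deviation from homogeneity by the defect in Euler's identity, as in the monotonicity formula of Weiss \cite{w}. The stochastic semismooth Newton methods of \cite{dghs,mx} have a different purpose: they deal with noisy derivatives and assume semismoothness.

Section~\ref{s2} introduces semismoothness$^*$ in mean. Section~\ref{s3} contains two lemmas on Lipschitzian mappings, from which the chain rules are derived in Section~\ref{s4}. Section~\ref{s5} presents the algorithm for prox-regular functions, and Section~\ref{s6} applies it to \eqref{coop}.

Our notation follows \cite{rw}. In particular, $\partial$ is the limiting subdifferential, $T_\Gamma$ the tangent cone to $\Gamma$, $Dg$ the graphical derivative of $g$, and $\B$ the closed unit ball, with $\B_t(x):=x+t\B$. We write $K^\circ$ for the polar of a cone, $\Pi_K$ for the projector onto it, $|Y|$ for Lebesgue measure, and $\preceq$ for the semidefinite order. The letter $C$ denotes positive constants whose value may change between occurrences.

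\section{Definitions and Preliminaries}\label{s2}

Let $0\in\partial\ph(\ox)$, and put $\Gamma:=\gph\partial\ph$ and $\oz:=(\ox,0)$. A function $\ph$ that is lower semicontinuous (l.s.c.) around $\ox$ is {\em continuously prox-regular} at $\ox$ for $0$ if $\ph(x)\to\ph(\ox)$ as $(x,v)\to\oz$ in $\Gamma$, and
\[
\ph(x')\ge\ph(x)+\la v,x'-x\ra-C\|x'-x\|^2
\]
for all $x'$ near $\ox$ and all $(x,v)\in\Gamma$ near $\oz$. This property is assumed throughout the section. As in \cite{ms}, we always suppose that $\ph$ is l.s.c.\ and has a quadratic minorant on $\R^n$, which is achieved by adding the indicator function of a small ball around $\ox$. Let
\[
e_r\ph(y):=\inf_x\Big\{\ph(x)+\frac1{2r}\|x-y\|^2\Big\}
\]
be the Moreau envelope, and let $p(y)$ be the corresponding set of minimizers. The following is \cite[Proposition~13.37]{rw}.

\begin{Proposition}[\bf Moreau envelopes and proximal mappings]\label{mor}
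For every small $r>0$, the mapping $p$ is single-valued, monotone, and Lipschitz continuous around $\ox$ with $p(\ox)=\ox$. The function $e_r\ph$ is ${\cal C}^{1,1}$ around $\ox$ with gradient $g:=\nabla e_r\ph=r^{-1}(I-p)$, and
\begin{equation}\label{graph}
v=g(y)\iff v\in\partial\ph(y-rv)\quad\mbox{for all }(y,v)\mbox{ near }\oz.
\end{equation}
\end{Proposition}

Fix such an $r$, and let $\ell$ be a Lipschitz constant of $g$ around $\ox$. By Rademacher's theorem $\nabla g(y)$ exists almost everywhere, and it is symmetric wherever it exists. At such points \eqref{graph} gives
\begin{equation}\label{tang}
T_\Gamma\big(p(y),g(y)\big)=\big\{\big(w-r\nabla g(y)w,\nabla g(y)w\big)\;\big|\;w\in\R^n\big\}.
\end{equation}
Define the {\em Newton remainder} and its normalized mean square by
\[
d(y):=g(y)-\nabla g(y)(y-\ox),\qquad\Delta(t):=\frac1{t^{n+2}}\int_{\B_t(\ox)}\|d(y)\|^2\,dy.
\]

By \cite{go21}, the mapping $\partial\ph$ is semismooth$^*$ at $\oz$ if and only if for each $\ve>0$ we have $|\la z^*,z-\oz\ra|\le\ve\|z^*\|\,\|z-\oz\|$ for all $z\in\Gamma$ near $\oz$ and $z^*\in T_\Gamma(z)^\circ$. If $T_\Gamma(z)$ is a subspace, this inequality says that $\dist(z-\oz;T_\Gamma(z))\le\ve\|z-\oz\|$. We require it only on average with respect to the Hausdorff measure ${\cal H}^n$.

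\begin{Definition}[\bf semismoothness$^*$ in mean]
The mapping $\partial\ph$ is {\em semismooth$^*$ in mean} at $\oz$ if
\[
\int_{\Gamma\cap\B_t(\oz)}\dist^2\big(z-\oz;T_\Gamma(z)\big)\,d{\cal H}^n(z)=o(t^{n+2})\quad\mbox{as }t\downarrow0.
\]
\end{Definition}

\begin{Proposition}[\bf description via Moreau envelopes]\label{equiv}
For any small $r>0$, the mapping $\partial\ph$ is semismooth$^*$ in mean at $\oz$ if and only if $\Delta(t)\to0$ as $t\downarrow0$. If $\partial\ph$ is semismooth$^*$ at $\oz$, then $d(y)=o(\|y-\ox\|)$, and hence $\partial\ph$ is semismooth$^*$ in mean at $\oz$.
\end{Proposition}
\begin{proof}
The distance from $(y-\ox,g(y))$ to the graph of the linear mapping $\nabla g(y)$ lies between $\|d(y)\|/(1+\ell)$ and $\|d(y)\|$. Put $z(y):=(p(y),g(y))$. Applying the isomorphism $(w,v)\mapsto(w-rv,v)$ and using \eqref{tang}, we get
\[
C^{-1}\|d(y)\|\le\dist\big(z(y)-\oz;T_\Gamma(z(y))\big)\le C\|d(y)\|.
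\]
By \eqref{graph}, $z(\cdot)$ is a bi-Lipschitz mapping of a neighborhood of $\ox$ onto a neighborhood of $\oz$ in $\Gamma$. It therefore changes distances and $n$-dimensional measures by bounded factors, and both assertions follow.
\end{proof}

The point $\ox$ is a {\em tilt-stable local minimizer} of $\ph$ if, for some $\gamma>0$, the mapping $v\mapsto{\rm argmin}\{\ph(x)-\la v,x\ra\mid x\in\B_\gamma(\ox)\}$ is single-valued and Lipschitz continuous around $0$ with value $\ox$ at $0$. In this case $(\partial\ph)^{-1}$ has a single-valued Lipschitzian localization around $(0,\ox)$ by \cite[Theorem~1.3]{pr}. Consequently, there is $\kappa>0$ such that for all $z\in\Gamma$ near $\oz$
\begin{equation}\label{reg}
\|w\|\le\kappa\|v\|\;\mbox{ whenever }\;(w,v)\in T_\Gamma(z)\;\mbox{ and }T_\Gamma(z)\mbox{ is an $n$-dimensional subspace}.
\end{equation}
This is the only regularity needed for convergence. It is a form of the SCD regularity of \cite{go22}, and it also holds under the metric regularity used in \cite{kmp}.

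\begin{Proposition}[\bf nonsingularity and error bound]\label{eb}
Under \eqref{reg} we have $\|\nabla g(y)^{-1}\|\le\kappa+r$ at all differentiability points $y$ near $\ox$. If in addition $\partial\ph$ is semismooth$^*$ in mean at $\oz$, or if $\ox$ is a tilt-stable local minimizer, then there is $c_0>0$ such that
\begin{equation}\label{err}
c_0\|x-\ox\|\le\|g(x)\|\le\ell\|x-\ox\|\quad\mbox{for all }x\mbox{ near }\ox.
\end{equation}
\end{Proposition}
\begin{proof}
Put $\kappa':=\kappa+r$. Relations \eqref{tang} and \eqref{reg} give $\|w\|\le\kappa'\|\nabla g(y)w\|$, which is the first assertion. The upper bound in \eqref{err} is clear. Under tilt stability we have $\|p(x)-\ox\|\le C\|g(x)\|$, and the lower bound follows from $x=p(x)+rg(x)$.

In the other case let $t:=\|x-\ox\|$ and $\tau:=1/(4\ell\kappa')\le1/4$. The average of $\|d\|^2$ over $\B_{\tau t}(x)$ is at most $Ct^2\Delta(2t)$, so this ball contains a point $y$ with $\|d(y)\|=o(t)$. Hence
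\[
\|g(x)\|\ge\|\nabla g(y)(y-\ox)\|-\|d(y)\|-\ell\tau t\ge\frac{3t}{4\kappa'}-o(t)-\frac t{4\kappa'}.\qedhere
\]
\end{proof}

\section{Basic Estimates for Lipschitzian Mappings}\label{s3}

The first lemma is the core of the paper. Its hypotheses say that a gradient mapping $w$ approximately solves a complementarity problem over a cone, with a matrix $H$ that also bounds the Jacobian of $w$. The matrix $H$ and the dual vector $a$ may depend on the point in an arbitrary way. This is what later allows us to work with nonunique and discontinuous Lagrange multipliers.

\begin{Lemma}[\bf integral estimate of Newton remainders]\label{key}
Let $K\subset\R^n$ be a closed convex cone, $R\ge1$, and $\ve\in(0,1]$. Let $u$ be a ${\cal C}^{1,1}$ function on a neighborhood of $2\B$, and put $w:=\nabla u$ and $A:=\nabla w$. Assume that:

{\bf(a)} For all $y\in2\B$ we have $\dist(w(y);K)\le\ve$ and $|\la w(y),y\ra-2u(y)|\le\ve$.

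{\bf(b)} For almost every $y\in2\B$ there are $a\in K^\circ\cap R\B$ and a symmetric matrix $H$ with
\[
\|y-a-Hw(y)\|\le\ve,\quad|\la a,w(y)\ra|\le\ve,\quad\tfrac12I\preceq H\preceq2I,\quad0\preceq A(y)\preceq H^{-1}.
\]
Then, with a constant $C$ depending only on $n$ and $R$,
\[
\int_\B\|A(y)y-w(y)\|^2\,dy\le C\ve^{1/(n+4)}.
\]
\end{Lemma}
\begin{proof}
All constants below depend only on $n$ and $R$. Put $\eta:=\ve^{1/(n+4)}$ and $\delta:=\eta^{n+2}$, so that $\ve/\delta=\eta^2\le1$. Fix a smooth function $\chi\colon\R^n\to[0,1]$ that equals $1$ on $\B$ and is supported in the interior of $2\B$. For $\xi\in R\B$ define the Lipschitzian vector field
\[
\nu_\xi(y):=\Pi_{K^\circ}\big(\xi+\delta^{-1}w(y)\big).
\]
By the Moreau decomposition and (a), $\|\nu_\xi\|=\dist(\xi+\delta^{-1}w;K)\le R+1$ on $2\B$.

\medskip\noindent{\bf Claim 1:} {\em For every $\xi\in R\B$ we have $\int\chi\|A\nu_\xi\|^2\le C\delta$.}

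We first check that $\dv\nu_\xi\ge0$ almost everywhere on $2\B$. The projector $\Pi_{K^\circ}$ is the gradient of the convex ${\cal C}^1$ function $\frac12\dist^2(\cdot;K)$. Hence its mollifications $\Pi_j$ have symmetric positive-semidefinite Jacobians. The divergence of $\Pi_j(\xi+\delta^{-1}w)$ equals $\delta^{-1}\tr(\nabla\Pi_j\,A)$, which is nonnegative because both factors are positive-semidefinite. These fields converge uniformly to $\nu_\xi$. Thus $\dv\nu_\xi\ge0$ in the sense of distributions, and so almost everywhere.

The Lipschitzian function $\beta:=\frac\delta2\dist^2(\xi+\delta^{-1}w;K)$ satisfies $0\le\beta\le C\delta$ and $\nabla\beta=A\nu_\xi$ almost everywhere on $2\B$. Integration by parts yields
\[
\int\chi\la A\nu_\xi,\nu_\xi\ra=-\int\beta\chi\dv\nu_\xi-\int\beta\la\nabla\chi,\nu_\xi\ra\le C\delta.
\]
Since $0\preceq A\preceq2I$, we have $\|A\nu_\xi\|^2\le2\la A\nu_\xi,\nu_\xi\ra$, and the claim follows.

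\medskip\noindent{\bf Claim 2:} {\em There is a measurable function $\mu\ge0$ with $\int\chi\mu\le C\eta$ such that $\|A(y)a\|\le\mu(y)+C\eta$ whenever $y$ and $a$ are as in {\rm(b)}.}

Take an $\eta$-net $\Xi\subset R\B$ with at most $C\eta^{-n}$ points, and put $\mu:=\max_{\xi\in\Xi}\|A\nu_\xi\|$. Claim~1 gives $\int\chi\mu^2\le C\eta^{-n}\delta=C\eta^2$, whence $\int\chi\mu\le C\eta$. Now fix $y$ and $a$ as in (b). Testing the variational inequality for the projection $\nu_a(y)$ with $a\in K^\circ$, we get
\[
\|a-\nu_a(y)\|^2\le\delta^{-1}\la w(y),\nu_a(y)-a\ra\le\delta^{-1}\big(\|\nu_a(y)\|\dist(w(y);K)+\ve\big)\le(R+2)\eta^2.
\]
Choose $\xi\in\Xi$ with $\|\xi-a\|\le\eta$. Projectors are nonexpansive, so $\|a-\nu_\xi(y)\|\le C\eta$. This proves the claim.

\medskip
To finish the proof, fix $y,a,H$ as in (b) and put
\[
b:=Hw,\qquad S:=H^{-1}-A,\qquad e:=Ay-w.
\]
Then $0\preceq S\preceq2I$, and the vectors $y,a,b,w$ have norms at most $C$. From $Sb=w-Ab$ and $y=a+b+O(\ve)$ we obtain $e=Aa-Sb+O(\ve)$. Therefore
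\begin{align*}
\la Sb,b\ra&=\la Sb,y\ra-\la Sb,a\ra+O(\ve)\\
&=\la Aa-e,y\ra-\la w,a\ra+\la b,Aa\ra+O(\ve)\le-\la e,y\ra+C\big(\|Aa\|+\ve\big).
\end{align*}
Using $\|Sb\|^2\le2\la Sb,b\ra$ and Claim~2, we arrive at
\begin{equation}\label{ptw}
\|e\|^2\le\|Sb\|^2+C\big(\|Aa\|+\ve\big)\le-2\la e,y\ra+C\big(\mu(y)+\eta\big).
\end{equation}
The two ends of \eqref{ptw} do not involve $a$ or $H$, so no measurable selection is needed. Finally, $e$ is the gradient of $E(y):=\la w(y),y\ra-2u(y)$, and $|E|\le\ve$ by (a). Multiplying \eqref{ptw} by $\chi$ and integrating by parts, we conclude that
\[
\int_\B\|e\|^2\le2\int E\,\dv(\chi y)+C\eta\le C\eta.\qedhere
\]
\end{proof}

The second lemma serves the polyhedral case. Given a symmetric positive-definite matrix $H$ and a subspace $T$, put
\[
H_T^{-1}:=Z(Z^*HZ)^{-1}Z^*,
\]
where the columns of $Z$ form any basis of $T$, and $H^{-1}_{\{0\}}:=0$. This matrix annihilates $T^\perp$, and $H_T^{-1}H$ is the identity on $T$. It depends continuously on $(H,T)$ when $\dim T$ is fixed. The lemma says that the classical sensitivity formula holds almost everywhere without any rank condition.

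\begin{Lemma}[\bf Jacobians along degenerate equality constraints]\label{jac}
Let $w\colon O\to\R^n$ be Lipschitz continuous on an open set $O\subset\R^n$. Let a real function $\vartheta$ and a mapping $c=(c_1,\ldots,c_l)$, $l\ge0$, be ${\cal C}^2$-smooth on an open set containing $w(O)$. Then almost every $y\in O$ has the following property. If $x:=w(y)$ and $\mu\in\R^l$ satisfy
\[
c(x)=0,\qquad y=\nabla\vartheta(x)+\nabla c(x)^*\mu,\qquad H:=\nabla^2\vartheta(x)+\sum_j\mu_j\nabla^2c_j(x)\succ0,
\]
then $\nabla w(y)=H_T^{-1}$ with $T:=\ker\nabla c(x)$.
\end{Lemma}
\begin{proof}
For $J\subset\{1,\ldots,l\}$ let $P_J(x)$ be the orthogonal projector onto $\{\nabla c_j(x)\mid j\in J\}^\perp$. We consider it on the open set where these gradients are linearly independent, and there it is ${\cal C}^1$-smooth. The finitely many mappings
\[
y\mapsto c(w(y)),\qquad y\mapsto P_J(w(y))\big[y-\nabla\vartheta(w(y))\big],\qquad y\mapsto P_J(w(y))\nabla c_j(w(y))\quad(1\le j\le l)
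\]
are locally Lipschitzian on open sets. A locally Lipschitzian mapping has zero derivative at almost every point of its zero set \cite[Section~3.1]{eg}. Discard the exceptional null sets and the points where $w$ is not differentiable.

Let $y$ be a remaining point, with $x,\mu,H$ as in the statement. Choose $J$ so that the gradients $\nabla c_j(x)$, $j\in J$, form a basis of $T^\perp$. For this $J$ all the above mappings vanish at $y$, and hence so do their derivatives. Thus the range of $\nabla w(y)$ lies in $T$, and the mapping
\[
y'\mapsto P_J(w(y'))\big[y'-\nabla\vartheta(w(y'))-\nabla c(w(y'))^*\mu\big]
\]
has zero derivative at $y$. Since the bracket vanishes at $y$, this means that $P_J(x)(I-H\nabla w(y))=0$. Writing $\nabla w(y)=ZX$, we get $Z^*=Z^*HZX$, which is the asserted formula.
\end{proof}

\section{Chain Rules under Metric Subregularity}\label{s4}

In this section $\ph$ is given around $\ox$ by
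\begin{equation}\label{dec}
\ph(x)=\psi(x)+\sigma\big(q(x)\big)+\delta_Q\big(q(x)\big)\quad\mbox{with }\;q(\ox)=0.
\end{equation}
Here $\psi$ and $q\colon\R^n\to\R^s$ are ${\cal C}^2$-smooth around $\ox$, the function $\sigma\colon\R^s\to\R$ is sublinear, and $\delta_Q$ is the indicator function of an arbitrary closed convex cone $Q$. Such functions are decomposable in the sense of Shapiro \cite{s}. Our only qualification condition is MSCQ: there is $\kappa_0>0$ such that
\begin{equation}\label{mscq}
\dist(x;\Omega)\le\kappa_0\dist\big(q(x);Q\big)\quad\mbox{for all }x\mbox{ near }\ox,\quad\mbox{where }\;\Omega:=q^{-1}(Q).
\end{equation}
Write $L_\lm:=\psi+\la\lm,q\ra$. The next lemma is a known consequence of exact penalization (cf.\ \cite{mms}). We prove it in the form needed here.

\begin{Lemma}[\bf bounded multipliers]\label{mult}
Let \eqref{dec} and \eqref{mscq} hold with $0\in\partial\ph(\ox)$. Then there are a compact convex set $D\subset\R^s$ and an open ball $U$ centered at $\ox$ such that $L_\lm\le\ph$ on $U$ for all $\lm\in D$, and such that for any $x\in U$ and $v\in\partial\ph(x)$ with $\|v\|<1$ some $\lm\in D$ satisfies
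\begin{equation}\label{supp}
L_\lm(x)=\ph(x),\qquad\nabla L_\lm(x)=v.
\end{equation}
The set $D$ is semialgebraic (respectively, polyhedral) if $\sigma$ and $Q$ are. Moreover, $\ph$ is continuously prox-regular at $\ox$ for $0$.
\end{Lemma}
\begin{proof}
Let $\ell_0$ be a Lipschitz constant of $\ph_0:=\psi+\sigma\circ q$ around $\ox$, and put
\[
M:=\kappa_0(\ell_0+1),\qquad D:=\partial\sigma(0)+\big(Q^\circ\cap[-M,M]^s\big),\qquad\tilde\ph:=\max_{\lm\in D}L_\lm.
\]
The support function of $Q^\circ\cap\B$ is $\dist(\cdot;Q)$. Hence, around $\ox$, we have $\tilde\ph=\ph$ on $\Omega$ and $\tilde\ph\ge\ph_0+(\ell_0+1)\dist(\cdot;\Omega)$. In particular, $L_\lm\le\ph$.

Let $v\in\B$ be a regular subgradient of $\ph$ at a point $x\in\Omega$ near $\ox$. Given $x'$ near $x$, take a point $x''\in\Omega$ nearest to $x'$. Then $\|x''-x\|\le2\|x'-x\|$ and
\[
\tilde\ph(x')-\la v,x'\ra\ge\ph(x'')-\la v,x''\ra\ge\tilde\ph(x)-\la v,x\ra+o(\|x'-x\|).
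\]
Thus $v$ is a regular subgradient of $\tilde\ph$ at $x$. By the formula for subgradients of maximum functions \cite[Theorem~10.31]{rw}, it is a convex combination of gradients $\nabla L_\lm(x)$ with $L_\lm(x)=\tilde\ph(x)$. Since $L_\lm$ is affine in $\lm$ and $D$ is convex, we get \eqref{supp}. Compactness of $D$ extends \eqref{supp} to limiting subgradients of norm less than $1$.

Finally, shrink $U$ so that the Hessians $\nabla^2L_\lm$, $\lm\in D$, are uniformly bounded on it. The prox-regularity inequality then follows from $\ph\ge L_\lm$ and \eqref{supp}, while $\ph$ is continuous relative to $\Omega$.
\end{proof}

We now prove the chain rule. It does not require tilt stability, or even that $\ox$ be a minimizer.

\begin{Theorem}[\bf chain rule for semismoothness$^*$ in mean]\label{chain}
Let \eqref{dec} and \eqref{mscq} hold with $0\in\partial\ph(\ox)$. Then $\partial\ph$ is semismooth$^*$ in mean at $(\ox,0)$. If in addition $\sigma$ and $Q$ are semialgebraic and $\nabla^2\psi,\nabla^2q$ are H\"older continuous around $\ox$, then for each small $r>0$ there is $\gamma>0$ with $\Delta(t)=O(t^\gamma)$.
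\end{Theorem}
\begin{proof}
We may suppose that $\ox=0$ and $\psi(0)=0$. Take $r$ so small that Proposition~\ref{mor} applies and the functions
\[
\Phi_\lm:=\tfrac12\|\cdot\|^2+rL_\lm,\quad\lm\in D,
\]
satisfy $\frac12I\preceq\nabla^2\Phi_\lm\preceq2I$ on $U$. All of them vanish at $0$. The function $u:=\frac12\|\cdot\|^2-re_r\ph$ satisfies, around $0$,
\[
\nabla u=p,\qquad u(y)=\la y,p(y)\ra-\tfrac12\|p(y)\|^2-r\ph(p(y)).
\]
For $y$ near $0$ put $x:=p(y)$, and choose $\lm=\lm(y)\in D$ satisfying \eqref{supp} with $v=g(y)$. Then
\begin{equation}\label{kkt}
y=\nabla\Phi_\lm(x),\qquad u(y)=\la y,x\ra-\Phi_\lm(x),\qquad\Phi_{\lm'}(x)\le\Phi_\lm(x)\;\mbox{ for all }\lm'\in D.
\end{equation}
We verify the hypotheses of Lemma~\ref{key}, after rescaling, with
\[
a:=\nabla\Phi_\lm(0),\quad H:=\nabla^2\Phi_\lm(x),\quad K:=\{w\mid\pi(w)\le0\},\quad\mbox{where }\;\pi(w):=\max_{\lm'\in D}\la\nabla\Phi_{\lm'}(0),w\ra.
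\]
Clearly $a\in K^\circ$ and $\|a\|\le\|y\|+2\|x\|\le C\|y\|$.

\medskip\noindent{\bf Claim 1:} {\em If $p$ is differentiable at $y$, then $0\preceq\nabla p(y)\preceq H^{-1}$.}

The first inequality follows from the monotonicity of $p$. For small $h$ put $h':=p(y+h)-x=O(\|h\|)$. By $L_\lm\le\ph$ and \eqref{kkt},
\begin{align*}
u(y+h)&\le\la y+h,x+h'\ra-\Phi_\lm(x+h')\\
&=u(y)+\la x,h\ra+\la h,h'\ra-\tfrac12\la Hh',h'\ra+o(\|h\|^2)\\
&\le u(y)+\la x,h\ra+\tfrac12\la H^{-1}h,h\ra+o(\|h\|^2).
\end{align*}
Comparison with the second-order expansion of $u$ at $y$ gives the second inequality.

\medskip
The set $\Lambda:=\{\lm'\in D\mid\nabla\Phi_{\lm'}(0)=0\}$ is nonempty by Lemma~\ref{mult}. For small $t>0$ define
\begin{align*}
\omega_0(t)&:=\max\big\{\|\nabla^2\Phi_{\lm'}(x')-\nabla^2\Phi_{\lm'}(x'')\|\;\big|\;\lm'\in D,\ x',x''\in t\B\big\},\\
\omega_1(t)&:=\max\big\{\dist(w;K)\;\big|\;w\in\B,\ \pi(w)\le t\big\},\\
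\omega_2(t)&:=\max\big\{\dist(\lm';\Lambda)\;\big|\;\lm'\in D,\ \|\nabla\Phi_{\lm'}(0)\|\le t\big\},
\end{align*}
and $\omega(t):=t+\omega_0(t)+\omega_1(t)+\omega_2(t)$. These functions are nondecreasing, and by compactness they tend to $0$ as $t\downarrow0$.

\medskip\noindent{\bf Claim 2:} {\em For small $t$ and $\|y\|\le2t$ we have, with $\ve:=C\omega(Ct)$,}
\[
\|y-a-Hx\|\le\ve t,\quad\dist(x;K)\le\ve t,\quad|\la a,x\ra|\le\ve t^2,\quad|\la x,y\ra-2u(y)|\le\ve t^2.
\]

Here $\|x\|\le Ct$. Expand $\nabla\Phi_\lm(0)=a$ and $\Phi_\lm(0)=0$ around the point $x$. By \eqref{kkt} this gives
\begin{equation}\label{tay}
\|y-a-Hx\|\le Ct\,\omega_0(Ct),\qquad|2u(y)-\la Hx,x\ra|\le Ct^2\omega_0(Ct).
\end{equation}
The inequality in \eqref{kkt} reads $\la\lm'-\lm,q(x)\ra\le0$. Since $q(x)=\nabla q(0)x+O(t^2)$, it implies
\begin{equation}\label{comp}
\la\nabla\Phi_{\lm'}(0),x\ra\le\la a,x\ra+C\|\lm'-\lm\|\,t^2\quad\mbox{for all }\lm'\in D.
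\end{equation}
Hence $\pi(x)\le Ct^2$, and by positive homogeneity $\dist(x;K)\le Ct\,\omega_1(Ct)$. As $a\in K^\circ$, it follows that $\la a,x\ra\le\|a\|\dist(x;K)\le Ct^2\omega_1(Ct)$. Taking in \eqref{comp} the point $\lm'\in\Lambda$ nearest to $\lm$ yields $\la a,x\ra\ge-Ct^2\omega_2(Ct)$. The last estimate of the claim follows from these two bounds and \eqref{tay}.

\medskip
By the two claims, for small $t$ Lemma~\ref{key} applies to the function $y\mapsto t^{-2}u(ty)$, with the vectors $a/t$, with $\ve=C\omega(Ct)$, and with $R$ independent of $t$. The gradient $w_t$ and the Hessian $A_t$ of this function satisfy
\begin{equation}\label{scal}
w_t(y)=t^{-1}p(ty),\qquad A_t(y)=\nabla p(ty),\qquad A_t(y)y-w_t(y)=rt^{-1}d(ty).
\end{equation}
Therefore
\[
\Delta(t)\le C\,\omega(Ct)^{1/(n+4)}\to0\quad\mbox{as }t\downarrow0,
\]
and the first assertion follows from Proposition~\ref{equiv}.

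Under the additional assumptions, $\omega_0$ is bounded by a multiple of a positive power of $t$. The functions $\omega_1,\omega_2$ are semialgebraic by the Tarski--Seidenberg theorem, because $D$ is semialgebraic and $\nabla\Phi_\lm(0)$ is affine in $\lm$. A semialgebraic function that tends to $0$ as $t\downarrow0$ is $O(t^\alpha)$ for some $\alpha>0$; see \cite[Section~2.6]{bcr}. This proves the second assertion.
\end{proof}

For polyhedral data the remainder is of second order outside a set of arbitrarily small relative measure.

\begin{Theorem}[\bf second-order remainder estimate for polyhedral data]\label{poly}
Let \eqref{dec} and \eqref{mscq} hold with $0\in\partial\ph(\ox)$. Let $\sigma$ and $Q$ be polyhedral, let $\nabla^2\psi,\nabla^2q$ be Lipschitz continuous around $\ox$, and let $r>0$ be small. Then for every $\theta>0$ there is $M>0$ such that
\begin{equation}\label{tight}
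\big|\{y\in\B_t(\ox)\mid\|d(y)\|>Mt^2\}\big|\le\theta t^n\quad\mbox{for all small }t>0.
\end{equation}
\end{Theorem}
\begin{proof}
We keep the notation of the preceding proof. Let $\Phi_i$ be the functions $\Phi_\lm$ that correspond to the vertices of the polytope $D$. Write $\lm(y)$ as a convex combination of vertices with positive weights, and let $J(y)$ be the set of their indices. By \eqref{kkt}, the values $\Phi_i(p(y))$, $i\in J(y)$, coincide. The set $\co\{\nabla\Phi_i(0)\mid i\in J(y)\}$ contains $a=O(\|y\|)$, and there are finitely many such sets. Hence for $y$ near $0$ we have
\[
J(y)\in{\cal J}:=\big\{J\;\big|\;0\in\co\{\nabla\Phi_i(0)\mid i\in J\}\big\}.
\]

For each $J\in{\cal J}$ fix a function $\vartheta\in\co\{\Phi_i\mid i\in J\}$ with $\nabla\vartheta(0)=0$. Fix also a basis $c_1,\ldots,c_l$ of the function space ${\rm span}\{\Phi_i-\Phi_{i'}\mid i,i'\in J\}$ such that $\nabla c_j(0)$, $j\le l_0$, are linearly independent and $\nabla c_j(0)=0$ for $j>l_0$. It is obtained by completing a basis of the kernel of the linear mapping $c\mapsto\nabla c(0)$. If $J(y)=J$, then $c(p(y))=0$ and $\Phi_{\lm(y)}=\vartheta+\sum_j\mu'_jc_j$ with uniformly bounded coefficients. Since $a=\sum_{j\le l_0}\mu_j'\nabla c_j(0)$, we also have $\mu'_j=O(\|y\|)$ for $j\le l_0$.

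Rescale these functions by
\[
\vartheta^t(x):=\frac{\vartheta(tx)}{t^2},\qquad c_j^t(x):=\frac{c_j(tx)}t\;\mbox{ for }j\le l_0,\qquad c_j^t(x):=\frac{c_j(tx)}{t^2}\;\mbox{ for }j>l_0.
\]
As $t\downarrow0$, they converge at the rate $O(t)$ in the ${\cal C}^2$ norm on bounded sets. The limits $c_j^0$ with $j\le l_0$ are linear forms, while $\vartheta^0$ and the other $c^0_j$ are quadratic forms.

Let $t$ be small, $y\in2\B$, $J=J(ty)$, and $w=w_t(y)$. Take the coefficients $\mu'_j$ at the point $ty$, and put $\mu_j:=\mu'_j/t$ for $j\le l_0$ and $\mu_j:=\mu_j'$ otherwise. Then $\|\mu\|\le C$ and
\begin{equation}\label{sys}
c^t(w)=0,\quad y=\nabla\vartheta^t(w)+\nabla c^t(w)^*\mu,\quad\tfrac12I\preceq H=\nabla^2\vartheta^t(w)+\sum_j\mu_j\nabla^2c^t_j(w)\preceq2I.
\end{equation}
Euler's identity for the limiting forms gives
\[
\nabla c^t(w)w=O(t),\qquad y=Hw+\sum_{j\le l_0}\mu_j\nabla c_j^t(w)+O(t).
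\]
By Lemma~\ref{jac}, for almost every $y$ we have $A_t(y)=H_T^{-1}$ with $T=\ker\nabla c^t(w)$. For such $y$ it follows that $A_t(y)y-w=(H_T^{-1}H-I)w+O(t)$, and so
\begin{equation}\label{pinv}
\|A_t(y)y-w\|\le C\big(t+\dist(w;T)\big)\le Ct\big(1+\|\nabla c^t(w)^\dagger\|\big),
\end{equation}
where $\dagger$ denotes the Moore--Penrose inverse.

Suppose that the theorem is false. By \eqref{scal} there are $\theta>0$ and $t_k\downarrow0$ such that
\[
Y_k:=\big\{y\in\B\;\big|\;\|A_{t_k}(y)y-w_{t_k}(y)\|>kt_k\big\}\quad\mbox{satisfies}\quad|Y_k|>\theta.
\]
The mappings $w_{t_k}$ are uniformly Lipschitzian and vanish at $0$. Passing to a subsequence, we may suppose that they converge uniformly on $2\B$ to a Lipschitzian mapping $w_0$. With $A_0:=\nabla w_0$, the divergence theorem gives
\begin{equation}\label{trace}
\int_\B\tr A_{t_k}\to\int_\B\tr A_0.
\end{equation}
We claim that
\begin{equation}\label{gap}
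\limsup_{k\to\infty}\Big(\tr A_{t_k}(y)+\tfrac12{\bf1}_{Y_k}(y)\Big)\le\tr A_0(y)\quad\mbox{for almost every }y\in\B.
\end{equation}

Fix $y\in\B$ that has the property of Lemma~\ref{jac} for every triple $(w_t,\vartheta^t,c^t)$ with $t\in\{0,t_1,t_2,\ldots\}$ and $J\in{\cal J}$. Take a subsequence realizing the upper limit in \eqref{gap}. Refine it so that $J$ and $\dim T$ are constant and the objects $\mu,H,T$ above converge to some $\bar\mu,\bar H,T'$. Along it, $A_{t_k}(y)\to\bar H_{T'}^{-1}$. Passing to the limit in \eqref{sys} and applying Lemma~\ref{jac} to $w_0$, we get
\[
A_0(y)=\bar H_{T_0}^{-1}\quad\mbox{with}\quad T_0:=\ker\nabla c^0(w_0(y))\supset T'.
\]
If $T'=T_0$, then $A_{t_k}(y)\to A_0(y)$, and the matrices $\nabla c^{t_k}(w_{t_k}(y))$ have the same rank as their limit. Their Moore--Penrose inverses are therefore bounded, and $y\notin Y_k$ for large $k$ by \eqref{pinv}. If $T'\ne T_0$, extend an $\bar H$-orthonormal basis of $T'$ to one of $T_0$. Each added vector $e$ contributes the term $ee^*$ to $\bar H_{T_0}^{-1}$, and $\|e\|^2\ge\frac12$ because $\bar H\preceq2I$. Hence $\tr\bar H_{T'}^{-1}+\frac12\le\tr A_0(y)$. This proves \eqref{gap} in both cases.

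The functions in \eqref{gap} are uniformly bounded. Fatou's lemma and \eqref{trace} now yield $|Y_k|\to0$, a contradiction.
\end{proof}

\section{Randomized Newton Algorithm for Prox-Regular Functions}\label{s5}

We return to a general continuously prox-regular function $\ph$, with $g=\nabla e_r\ph$. The Newton subproblem below is that of \cite[Algorithm~5.1]{ms} for the Moreau envelope. We change the point at which it is solved, and we reject steps that increase the residual.

\begin{Algorithm}[\bf generalized Newton method with random displacements]\label{alg}
Choose $r,\rho>0$, positive integers $N_0,N_1,\ldots$, and a starting point $x_0$. Put $k:=0$.\\
{\bf Step 1:} Terminate if $g(x_k)=0$.\\
{\bf Step 2:} Draw $N_k$ independent points $y$ uniformly from the ball $x_k+\rho\|g(x_k)\|\B$. For each of them find $s$ with $-g(y)\in Dg(y)(s)$, and form the candidate $y+s$.\\
{\bf Step 3:} Let $x_{k+1}$ be the first candidate with the least value of $\|g\|$ if this value does not exceed $\|g(x_k)\|$, and let $x_{k+1}:=x_k$ otherwise. Increase $k$ by one and return to Step~1.
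\end{Algorithm}

The basic choice is $N_k\equiv1$. An iteration then costs one Newton subproblem and two proximal evaluations, whatever the dimension. The parameter $\rho$ is fixed and arbitrary.

Put $t_k:=\|x_k-\ox\|$, and let $\F_k$ be the $\sigma$-algebra generated by the samples drawn before iteration $k$. After termination the sequence is continued as a constant, and $0/0:=0$. We use the following standard facts \cite[Chapter~2]{hh}. A nonnegative supermartingale is almost surely (a.s.) bounded. Given events $E_k\in\F_{k+1}$, only finitely many of them occur a.s.\ if $\sum_k\PP(E_k|\F_k)<\infty$ a.s.\ (the conditional Borel--Cantelli lemma), and in all cases
\begin{equation}\label{slln}
\frac1k\sum_{j<k}\big({\bf1}_{E_j}-\PP(E_j|\F_j)\big)\to0\quad\mbox{a.s.}
\end{equation}

\begin{Theorem}[\bf superlinear convergence under semismoothness$^*$ in mean]\label{main}
Let $\ph$ be continuously prox-regular at $\ox$ for $0$, and let $\partial\ph$ be semismooth$^*$ in mean at $(\ox,0)$. Suppose that $\ox$ is a tilt-stable local minimizer or, more generally, that \eqref{reg} holds. Then for every small $r>0$ and every $\rho>0$ there is $\delta>0$ such that, for any $x_0\in\B_\delta(\ox)$ and any $\{N_k\}$, Algorithm~{\rm\ref{alg}} is a.s.\ well-defined and $x_k\to\ox$ a.s. Moreover:

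{\bf(i)} The convergence is $Q$-superlinear in mean square and a.s.\ $R$-superlinear:
\[
\E\big[t_{k+1}^2\,\big|\,\F_k\big]\le C\Delta\big((1+\rho\ell)t_k\big)\,t_k^2=o(t_k^2),\qquad t_k^{1/k}\to0\;\mbox{ a.s.}
\]

{\bf(ii)} If $\liminf_kN_k/\log k>0$, or if $\partial\ph$ is semismooth$^*$ at $(\ox,0)$, then $t_{k+1}/t_k\to0$ a.s.

{\bf(iii)} If $\Delta(t)=O(t^\gamma)$ with $\gamma>0$, then $t_{k+1}=O(t_k^{1+\beta})$ a.s.\ for each $\beta\in(0,\gamma/2)$.

{\bf(iv)} If the conclusion of Theorem~{\rm\ref{poly}} holds, then the convergence is quadratic in probability: for each $\theta>0$ there is $M>0$ with $\PP(t_{k+1}>Mt_k^2\,|\,\F_k)\le\theta$ for all $k$. The $R$-order is a.s.\ at least two, that is, $t_k^{1/\beta^k}\to0$ a.s.\ for each $\beta\in(1,2)$.
\end{Theorem}
\begin{proof}
Fix a ball $V$ centered at $\ox$ on which $g$ is $\ell$-Lipschitzian and the estimates of Proposition~\ref{eb} hold. If $g$ is differentiable at $y\in V$, then $Dg(y)(s)=\{\nabla g(y)s\}$. The subproblem thus has a unique solution, and the candidate $y^+$ satisfies
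\begin{equation}\label{step}
y^+-\ox=-\nabla g(y)^{-1}d(y),\qquad\|y^+-\ox\|\le(\kappa+r)\|d(y)\|\le2\ell(\kappa+r)\|y-\ox\|.
\end{equation}

Put $\alpha_k:=\|g(x_k)\|$ and $C_1:=1+\rho\ell$. Suppose that $x_k\in V$ and $\alpha_k\le\alpha_0$. Then $t_k\le\ell\delta/c_0$ by \eqref{err}. The samples lie in $\B_{C_1t_k}(\ox)$ and are a.s.\ differentiability points of $g$. If $\delta$ is small, all samples and candidates lie in $V$ by \eqref{step}. By induction, the algorithm is a.s.\ well-defined, and
\[
x_k\in V,\qquad\alpha_{k+1}\le\alpha_k,\qquad c_0t_k\le\alpha_k\le\ell t_k\quad\mbox{for all }k.
\]

Given $\F_k$ with $t_k>0$, each sample $y$ has a density bounded by $Ct_k^{-n}$ and supported in $\B_{C_1t_k}(\ox)$. By \eqref{err} and \eqref{step}, there is a constant $C_2$ independent of $\delta$ such that
\begin{equation}\label{one}
\E\big[\alpha_{k+1}^2\,\big|\,\F_k\big]\le\E\big[\|g(y^+)\|^2\,\big|\,\F_k\big]\le\tau_k\alpha_k^2,\quad\mbox{where }\;\tau_k:=C_2\Delta(C_1t_k).
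\end{equation}
We set $\Delta(0):=0$. By Proposition~\ref{equiv} we can decrease $\delta$ so that $\tau_k\le1/4$ for all $k$. Then $\E\alpha_k^2\le4^{-k}\alpha_0^2$, and hence $\sum_k2^k\alpha_k^2<\infty$ a.s. In particular, a.s.\ we have $x_k\to\ox$, $\tau_k\to0$, and $\sum_k\alpha_k^b<\infty$ for every $b>0$.

The first estimate in (i) follows from \eqref{one}. Also by \eqref{one}, the sequence $\alpha_k^2/\prod_{j<k}(\tau_j+2^{-j})$ is a nonnegative supermartingale, and so it is a.s.\ bounded. The factors of the product tend to $0$, and hence so do their geometric means. Thus $\alpha_k^{1/k}\to0$ a.s.

To verify (ii), fix $\theta>0$. Markov's inequality and the conditional independence of the samples give
\[
\PP(\alpha_{k+1}>\theta\alpha_k\,|\,\F_k)\le(\tau_k/\theta^2)^{N_k}.
\]
If $\liminf_kN_k/\log k>0$, then a.s.\ the right-hand side is eventually less than $k^{-2}$. It remains to apply the conditional Borel--Cantelli lemma with $\theta=1,\frac12,\frac13,\ldots$. In the semismooth$^*$ case, \eqref{step} and Proposition~\ref{equiv} give $\alpha_{k+1}=o(\alpha_k)$ directly.

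Under the assumption of (iii), Markov's inequality yields $\PP(\alpha_{k+1}>\alpha_k^{1+\beta}\,|\,\F_k)\le C\alpha_k^{\gamma-2\beta}$. These bounds are a.s.\ summable, so $\alpha_{k+1}\le\alpha_k^{1+\beta}$ for all large $k$ a.s.

Turning to (iv), we combine \eqref{tight} with the density bound and \eqref{step}. This gives the first assertion when $t_k$ is below a threshold depending on $\theta$. For larger $t_k$ it holds after increasing $M$, since always $t_{k+1}\le(\ell/c_0)t_k$. Now fix $\beta'\in(\beta,2)$ and let $E_k:=\{\alpha_{k+1}>\alpha_k^{\beta'}\}$. The first assertion implies that $\PP(E_k|\F_k)\to0$ a.s. By \eqref{slln}, a.s.\ only $o(k)$ of the events $E_0,\ldots,E_{k-1}$ occur. The sequence $\log(1/\alpha_k)$ is nondecreasing and eventually exceeds $1$. From then on it is multiplied by at least $\beta'$ whenever $E_k$ fails. Therefore $\log(1/\alpha_k)\ge(\beta')^{k-o(k)}$, which gives $t_k^{1/\beta^k}\to0$.
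\end{proof}

The second alternative in (ii) is the hypothesis of \cite[Theorem~6.2]{ms}, so the randomization preserves the rate obtained there. The next result shows that the assumption of semismoothness$^*$ in mean cannot be weakened.

\begin{Proposition}[\bf necessity of semismoothness$^*$ in mean]\label{nec}
Let $\ph$ be continuously prox-regular at its tilt-stable local minimizer $\ox$ for $0$. Fix a small $r>0$, any $\rho>0$, and $N_0=1$. If $t_1/t_0\to0$ in probability as $x_0\to\ox$, then $\partial\ph$ is semismooth$^*$ in mean at $(\ox,0)$.
\end{Proposition}
\begin{proof}
By Proposition~\ref{eb}, relations \eqref{err} and \eqref{step} hold. Let $y$ be the first sample. If $t_1<t_0$, then $x_1=y^+$, and so $\|d(y)\|\le\ell t_1$. In all cases $\|d(y)\|\le Ct_0$. Hence the average of $\|d\|^2$ over the ball $x_0+\rho\|g(x_0)\|\B$ is $o(t_0^2)$ as $x_0\to\ox$.

For centers in the shell $\{t/2\le\|x-\ox\|\le t\}$, these balls have radii between $\rho c_0t/2$ and $\rho\ell t$. The shell is therefore covered by a number of them that is bounded independently of $t$, and the integral of $\|d\|^2$ over it is $o(t^{n+2})$. Summing over dyadic shells gives $\Delta(t)\to0$.
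\end{proof}

\section{Applications to Degenerate Constrained Optimization}\label{s6}

Write \eqref{coop} as the minimization of $\ph:=\psi+\delta_\Omega$ with $\Omega:=f^{-1}(\Theta)$. Following \cite{bs,ms}, the set $\Theta$ is ${\cal C}^2$-{\em cone reducible} at $f(\ox)$ if it coincides around $f(\ox)$ with $h^{-1}(Q)$, where $Q$ is a closed convex cone, $h$ is ${\cal C}^2$-smooth, $h(f(\ox))=0$, and $\nabla h(f(\ox))$ is surjective. MSCQ for \eqref{coop} means that
\begin{equation}\label{mscq2}
\dist(x;\Omega)\le C\dist\big(f(x);\Theta\big)\quad\mbox{for all }x\mbox{ near }\ox.
\end{equation}
It is implied by Robinson's constraint qualification, and hence by \eqref{nondeg}. It allows the set of Lagrange multipliers to be unbounded.

\begin{Theorem}[\bf superlinear convergence without nondegeneracy and semismoothness$^*$]\label{conic}
Let $\psi$ and $f$ be ${\cal C}^2$-smooth around a tilt-stable local minimizer $\ox$ of \eqref{coop}, let $\Theta$ be ${\cal C}^2$-cone reducible at $f(\ox)$, and let \eqref{mscq2} hold. Then for every small $r>0$ and every $\rho>0$ there is $\delta>0$ such that Algorithm~{\rm\ref{alg}}, started at any $x_0\in\B_\delta(\ox)$, is a.s.\ well-defined and converges to $\ox$ at the following rates:

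{\bf(i)} With $N_k\equiv1$ the convergence is $Q$-superlinear in mean square and a.s.\ $R$-superlinear. With $N_k=\lceil\log(k+2)\rceil$ it is a.s.\ $Q$-superlinear.

{\bf(ii)} If $Q$ is semialgebraic and $\psi,f,h$ have locally H\"older continuous second derivatives, then with $N_k\equiv1$ there is $\beta>0$ such that $t_{k+1}=O(t_k^{1+\beta})$ a.s.

{\bf(iii)} If $\Theta$ is polyhedral and $\psi,f$ have locally Lipschitz continuous second derivatives, then with $N_k\equiv1$ the convergence is, in addition, quadratic in probability and a.s.\ of $R$-order at least two.

\noindent The same conclusions hold if tilt stability is replaced by $0\in\partial\ph(\ox)$ together with \eqref{reg}.
\end{Theorem}
\begin{proof}
Around $\ox$ the function $\ph$ has the form \eqref{dec} with $q:=h\circ f$ and $\sigma:=0$. By the Lyusternik--Graves theorem, for each $z$ near $f(\ox)$ there is $z'$ with $h(z')=\Pi_Q(h(z))$ and $\|z'-z\|\le C\dist(h(z);Q)$. The point $z'$ is close to $f(\ox)$, and so it belongs to $\Theta$. Thus $\dist(f(x);\Theta)\le C\dist(q(x);Q)$ for $x$ near $\ox$, and \eqref{mscq2} implies \eqref{mscq}.

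By Lemma~\ref{mult} and Theorem~\ref{chain}, the function $\ph$ is continuously prox-regular at $\ox$ for $0$, and $\partial\ph$ is semismooth$^*$ in mean at $(\ox,0)$. Assertion (i) follows from Theorem~\ref{main}(i,ii). Assertion (ii) follows from the second part of Theorem~\ref{chain} and Theorem~\ref{main}(iii). In case (iii) we take $h(z):=z-f(\ox)$ and the polyhedral cone $Q:=T_\Theta(f(\ox))$, and apply Theorems~\ref{poly} and~\ref{main}(iv).
\end{proof}

The requirements on $h$ and $Q$ in (ii) are met by polyhedra, second-order cones, cones of positive-semidefinite matrices, and their products; for matrices one may take a Schur complement as $h$. Neither $\psi$ nor $f$ has to be semialgebraic or analytic. By \eqref{tang}, the candidate obtained from a sample $y$ is $p(y)+w$ with $-g(y)\in(D\partial\ph)(p(y),g(y))(w)$. This is the step that \cite[Algorithm~7.2]{ms} computes from a second subderivative subproblem.

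The following example shows that Theorem~\ref{chain} has no pointwise version and that Theorem~\ref{conic} fails without the random displacements.

\begin{Example}[\bf failure of the pointwise chain rule and of deterministic superlinear convergence under MFCQ]\label{exa}
Let $r_1,r_2,\ldots$ enumerate the positive rationals, and put
\[
S:=\big\{2^{-i}(1+r_i)^{-j}\;\big|\;i\ge1,\ j\ge0\big\}\subset(0,1).
\]
The only accumulation point of $S$ is $0$, so $S=\{s_1>s_2>\ldots\}$. Choose ${\cal C}^\infty$ functions $\chi_j$ with disjoint compact supports in $(0,1)$ and $\chi_j=1$ near $s_j$. Let
\[
\zeta(s):=\sum_j\ve_j(s-s_j)\chi_j(s),
\]
where the numbers $\ve_j>0$ are so small that the series converges uniformly with all its derivatives and $|\zeta''|\le\frac12$. Then $\zeta$ is ${\cal C}^\infty$-smooth, $\zeta(0)=\zeta'(0)=0$, and $\zeta(s)=0\ne\zeta'(s)$ for $s\in S$. Consider the program
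\[
\mbox{minimize }\;\tfrac12\xi_1^2+\xi_2\;\mbox{ subject to }\;\zeta(\xi_1)-\xi_2\le0,\;\;-\zeta(\xi_1)-\xi_2\le0,\quad\xi\in\R^2.
\]
MFCQ holds at $\ox=0$ with the direction $(0,1)$.

We check tilt stability. If $|v_2|\le\frac12$, the minimizers of $\ph-\la v,\cdot\ra$ are the points $(\xi_1,|\zeta(\xi_1)|)$, where $\xi_1$ minimizes
\[
\tfrac12\xi_1^2+(1-v_2)|\zeta(\xi_1)|-v_1\xi_1.
\]
This function is the maximum of two functions with second derivatives at least $\frac14$, so it is strongly convex uniformly in $v$. Replacing $v$ by $v'$ adds to it a function with Lipschitz constant at most $C\|v-v'\|$. Hence the minimizer is unique, Lipschitz continuous in $v$, and equal to $0$ for $v=0$.

Fix $r>0$ and $s\in S$, and let $y$ be near $y_s:=((1+r)s,0)$. Since $\zeta'(s)\ne0$, the equation
\[
r^{-1}\big(y-(s,0)\big)=(s,1)+\lm_1\big(\zeta'(s),-1\big)+\lm_2\big(-\zeta'(s),-1\big)
\]
has a solution $(\lm_1,\lm_2)$ near $(\frac12,\frac12)$. Thus $(s,0)$ is a Karush--Kuhn--Tucker point of the problem defining $p(y)$, and the corresponding Lagrangian is strongly convex on $\R^2$. It follows that $p(y)=(s,0)$ and $\nabla g(y)=r^{-1}I$ for all $y$ near $y_s$.

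In particular, $d(y_s)=(-s/r,0)$. By Proposition~\ref{equiv}, the mapping $\partial\ph$ is not semismooth$^*$ at $(\ox,0)$, although $\Theta=\R^2_-$ is polyhedral. Furthermore, $g$ is affine near $y_s$, so each algorithm of \cite{ms}, applied to $e_r\ph$, sends every $y$ near $y_s$ to $(s,0)$. Take $r=r_i$ and any starting point sufficiently close to $(2^{-i}(1+r)^{-j},0)$. The iterates are then
\[
x_k=\big(2^{-i}(1+r)^{-j-k},0\big),\quad k\ge1.
\]
Thus for every rational $r>0$ there is an open set of starting points, accumulating at $\ox$, from which the convergence is exactly linear with ratio $1/(1+r)$. Theorem~\ref{conic}(iii) applies to the same program.
\end{Example}

\begin{Remark}[\bf comparison with related results and limitations]\mbox{}

{\bf(i)} If $\gph\partial\ph$ is subanalytic, then $\partial\ph$ is semismooth$^*$ by \cite{j}, and \cite[Theorem~6.2]{ms} already applies without \eqref{nondeg}. For such data the new information is the quadratic rate in Theorem~\ref{conic}(iii). Example~\ref{exa} shows that the deterministic conclusion does not extend from analytic to ${\cal C}^\infty$ data.

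{\bf(ii)} Other methods converge superlinearly on degenerate problems with polyhedral structure. Stabilized SQP \cite{fs,hs} needs no constraint qualification, but it requires a dual starting point close to a suitable multiplier. The method of Anitescu \cite{a} works for nonlinear programs under MFCQ and quadratic growth, with quadratically constrained subproblems. Theorem~\ref{conic} assumes tilt stability, which is stronger than quadratic growth. In return it requires only a primal starting point and covers every cone reducible set.

{\bf(iii)} As in \cite{ms}, the results are local and assume exact proximal evaluations. The constants in our estimates and the exponent $\beta$ in Theorem~\ref{conic}(ii) depend on the dimension. For merely ${\cal C}^2$ data, or for cones that are not semialgebraic, we have proved almost sure $Q$-superlinear convergence only with a logarithmically growing number of samples.
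\end{Remark}

\end{document}
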